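# Forecasting Selected Units with Dynamic Panel Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when an empirical Bayes forecast for a short panel can match the oracle on units that are chosen after looking at the data. The answer depends on κ, the sub-Gaussian variance parameter of the heterogeneous intercept divided by the sampling variance of its unit-specific estimate. If κ < 1/3, one predictor has vanishing regret per unit on every selected group, including a single winner. If κ > 1/3, the minimax regret for the unit with the largest estimated intercept is of order ln N. Ranking units by their last outcome instead moves the threshold to an explicit value above one. We also find the exact order of the additive allowance that ratio optimality requires under arbitrary selection. The results allow for correlated random effects and unknown common parameters.

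JEL CLASSIFICATION: C11, C14, C23, C53

KEY WORDS: Empirical Bayes, Forecasting, Panel Data, Ratio Optimality, Selection, Winner's Curse

## 1 Introduction

The goal of this paper is to determine how well one can forecast the members of a panel that stand out. A supervisor examines the weakest banks, and an investor backs the most promising start-up. We study this problem in the model

$$Y_{it}=\lambda_i+\rho Y_{it-1}+U_{it},\qquad U_{it}\sim N(0,\sigma^2),\qquad i=1,\dots,N,\quad t=1,\dots,T, \tag{1}$$

where $N$ is large and $T$ is fixed. The benchmark is an oracle that knows $\theta=(\rho,\sigma)$ and the distribution of $(\lambda_i,Y_{i0})$.

The oracle uses the posterior mean of $\lambda_i$, which needs no adjustment for selection (Dawid, 1994). For this reason Efron (2011) proposed Tweedie's formula as a remedy for the winner's curse. An estimated posterior mean has no such guarantee, because a selection rule may pick exactly those units for which the cross section says least about the prior.

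Liu, Moon, and Schorfheide (2017), henceforth LMS, build a selection rule into their criterion. They call a forecast ratio optimal if its regret on the selected group is negligible relative to the group's total posterior variance plus an allowance $N^{\epsilon_0}$. The allowance exceeds the regret of the entire cross section, so their theorem cannot distinguish between selection rules and says nothing about small groups. We ask how large the allowance has to be, and when a single selected unit can be forecast as well as by the oracle.

We make three contributions. To state them, suppose that the tails of $\lambda_i$ are no heavier than those of a Gaussian with variance $\kappa\sigma^2/T$.

First, we find the smallest allowance that works for all selection rules. If $\kappa<1/3$, any diverging sequence suffices. If $\kappa>1/3$, it is necessary and sufficient that the allowance grow faster than $\ln N$. The jump is caused by selection: for the full cross section, any diverging sequence suffices whenever $\kappa<1$.

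Second, we show that the same threshold governs the winner's curse. For the unit with the largest estimated intercept, the minimax regret vanishes polynomially if $\kappa<1/3$ and diverges like $\ln N$ if $\kappa>1/3$.

Third, we study ranking by $Y_{iT}$, the variable on which LMS select in their simulations and their application. The threshold is then $1/r^2>1$, where $r$ is the correlation between the noise in $Y_{iT}$ and the noise in the estimated intercept.

Several literatures are related to these results. Ratio optimality for normal means, without selection, was established by Brown and Greenshtein (2009) with allowance $N^{\epsilon}$. Jiang and Zhang (2009) reduced the allowance to any order above $(\ln N)^5$ for means of size $O(\sqrt{\ln N})$. A bound on total regret also bounds the regret on every group. For sub-Gaussian priors and known $\theta$, the best such bound of which we are aware is $(\ln N)^3(\ln\ln N)^2$, due to Chen and Wu (2026). Polyanskiy and Wu (2021) show that the minimax total regret is at least of order $(\ln N)^2$. Hence no bound on total regret can deliver the orders $1$ and $\ln N$ obtained here.

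Gu and Koenker (2023) and Coey and Hung (2022) study which units to select. Andrews, Kitagawa, and McCloskey (2024) and Hoff and Tokdar (2025) study inference on a selected unit. We take the rule as given and study the distance to the oracle forecast. Our least favorable priors come from the sparse detection problem of Ingster (1997) and Donoho and Jin (2004), and one of our predictors uses the $F$-localization intervals of Ignatiadis and Wager (2022). The idea that noisy selection eases subsequent inference appears in Tian and Taylor (2018).

Section 2 specifies the model and Section 3 the criterion. Section 4 constructs the predictors, Section 5 states the results, and Section 6 concludes. All proofs are in the Appendix.

## 2 The Panel Model and Its Parameter Spaces

Let $\pi(\cdot|y)$ be the law of $\lambda_i$ given $Y_{i0}=y$. Fix $T\ge3$, a constant $M\geq2$, and a compact set $\mathcal K\subset(-1,1)$.

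**Assumption 2.1.**

(i) Units are iid. The shocks $U_{i1},\dots,U_{iT+1}$ are iid $N(0,\sigma^2)$ and independent of $(\lambda_i,Y_{i0})$.

(ii) $\rho\in\mathcal K$ and $\sigma\in[1/M,M]$.

(iii) $Y_{i0}$ takes values in $[-M,M]$ and has a density of at least $1/(4M)$ there. Moreover, $\pi(\cdot|y)\le e^{M|y-y'|}\pi(\cdot|y')$ for all $y,y'$.

Part (iii) permits nonparametric correlated random effects. It is our counterpart to the smoothness condition of LMS, who allow an unbounded initial condition. The law of $\lambda_i$ may be discrete or degenerate.

Define the sufficient statistic and its standardized version by

$$\hat\lambda_i(\rho)=\frac1T\sum_{t=1}^T(Y_{it}-\rho Y_{it-1}),\qquad X_i=\frac{\sqrt T}{\sigma}\hat\lambda_i(\rho),\qquad \xi_i=\frac{\sqrt T}{\sigma}\lambda_i .$$

Thus $X_i|\xi_i\sim N(\xi_i,1)$. Write $\ell=\sqrt{2\ln N}$. We consider two classes of models that satisfy Assumption 2.1:

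- $\mathcal P(\kappa)$ requires $\mathbb P(|\xi_i|>t)\le Me^{-t^2/(2\kappa)}$ for all $t\geq0$.
- $\mathcal P[C_N]$ requires $|\xi_i|\le C_N$, where $\ell\le C_N=N^{o(1)}$. This is the expanding support used by LMS.

The forecaster knows the class but neither $\theta$ nor $\pi$.

## 3 Regret on a Selected Group

A selection rule $D$ consists of measurable functions $D_i\in\{0,1\}$ of the entire panel $\mathcal Y^N$. The oracle forecast is $\widehat Y^{opt}_{iT+1}=\mathbb E[\lambda_i|\mathcal Y^N]+\rho Y_{iT}$. Let $V_i$ be the posterior variance of $\lambda_i$ and put

$$\mathcal R_N(D)=\mathbb E\sum_{i}D_i\big(\widehat Y_{iT+1}-\widehat Y^{opt}_{iT+1}\big)^2,\qquad B_N(D)=\mathbb E\sum_iD_iV_i .$$

The oracle's compound risk is $B_N(D)+\sigma^2\mathbb E\sum_iD_i$. The risk of $\widehat Y$ exceeds it by the regret $\mathcal R_N(D)$.

**Definition 3.1.** A sequence $a_N>0$ is an *attainable allowance* on a class $\mathcal P$ if some predictor satisfies

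$$\sup_{P\in\mathcal P}\ \sup_D\ \frac{\mathcal R_N(D)}{B_N(D)+a_N}\longrightarrow0 .$$

Dropping the suprema and setting $a_N=N^{\epsilon_0}$ gives the criterion of LMS.

## 4 Implementation of the Forecasts

We first consider an iid sample $X_1,\dots,X_N$ from $f=G*\phi$, where $\phi$ is the standard normal density and $G$ is a prior. Let $\mathbb E_x$ denote the posterior expectation given $X=x$, and write

$$n(x)=Nf(x),\qquad \mu(x)=\mathbb E_x\xi,\qquad V(x)=\mathbb E_x(\xi-\mu(x))^2,\qquad S(x)=\mu(x)-x .$$

Tweedie's formula states that $S=n'/n$. Also $\mu'=V$, so $\mu$ is nondecreasing. We use two estimators of $\mu$.

### 4.1 A Local Tweedie Correction

Fix $\eta\in(0,1/100]$ and a point $x$. For dyadic bandwidths $h\in\{1,\frac12,\frac14,\dots\}$ and $k=-4,\dots,3$, let

$$W_k(h)=\sum_je^{(X_j-x)^2/2}\,\mathbb I\{kh\le X_j-x<(k+1)h\},\qquad \hat s_k(h)=\frac1h\ln\frac{W_k(h)}{W_{k-1}(h)}\quad(k\geq-3).$$

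Call $h$ *accepted* if

$$\min_kW_k\ge\max\Big\{1,\max_k\sqrt{W_k}\Big\}\quad\text{and}\quad h(\hat s_3-\hat s_{-3})\le10\eta .$$

Call $x$ *populated* if $W_{-1}(h)+W_0(h)\ge\ell h$ for all dyadic $h\in[1/\ell,1]$. If $x$ is populated and some bandwidth is accepted, let $\hat S(x)$ be $\hat s_0$ at the largest accepted bandwidth, truncated to $[-\ell,\ell]$. Otherwise let $\hat S(x)=0$. Define $\hat\mu^{loc}(x)=x+\hat S(x)$.

The acceptance test ensures that the squared bias at $x$ is a small fraction of the posterior variance at the same point. This pointwise property protects against arbitrary selection.

### 4.2 A Projected Tweedie Correction

Let $\mathcal G$ be the set of priors on $[-L\ell,L\ell]$ with $G(|\xi|>t)\le M'e^{-t^2/(2\kappa)}$, for constants $L,M'\geq1$. Let $\mathcal C$ consist of those $\tilde G\in\mathcal G$ for which

$$\Big|\#\{j:X_j\in J\}^{1/2}-\Big(\int_J\tilde n\Big)^{1/2}\Big|\le\ell^2\quad\text{for all intervals }J .$$

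Tildes mark quantities computed under $\tilde G$. Let $I(x)$ be the smallest closed interval containing $\{\tilde\mu(x):\tilde G\in\mathcal C\}$.

For a small constant $\delta>0$, define a default value $m(x)$ as follows. If $|x|\le2\delta\ell$, it is the sample mean $\bar X$. Otherwise it is the midpoint of $I(x-\delta\ell\operatorname{sgn}x)$. Let $\hat\mu^{pr}(x)$ be the point of $I(x)$ closest to $m(x)$, or zero if $\mathcal C$ is empty. Thus a unit is pooled with more typical units unless the data rule this out.

### 4.3 Estimation of θ and the Feasible Forecast

Let $\hat m_{st}$ be the sample mean of $\Delta Y_{is}\Delta Y_{it}$. Put $\hat u=(\hat m_{12},\hat m_{22}-\hat m_{11})'$ and $\hat v=(\hat m_{13},\hat m_{23}-\hat m_{12})'$. Moment conditions of Anderson and Hsiao (1981) and Ahn and Schmidt (1995) lead to

$$\hat\rho=\hat u'\hat v/|\hat u|^2,\qquad \hat\sigma^2=\tfrac12\,\text{mean of }(\Delta Y_{i2}-\hat\rho\Delta Y_{i1})^2 .$$

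We truncate $\hat\rho$ to $[-1,1]$ and $\hat\sigma$ to $[1/M,M]$.

Split the units into three folds of nearly equal size, and split $[-M,M]$ into $\lceil 4M^2/\eta\rceil$ equal cells. To forecast unit $i$, compute $\hat\theta$ from one of the other two folds and set $\hat X_j=\sqrt T\hat\lambda_j(\hat\rho)/\hat\sigma$. From the remaining fold, take the first $N_0=\lfloor\varepsilon_0\eta N\rfloor$ units whose initial condition lies in the cell of $Y_{i0}$, where $\varepsilon_0$ is a small constant. Compute $\hat\mu^{loc}$ or $\hat\mu^{pr}$ from their $\hat X_j$, with $N_0$ in place of $N$. If there are too few such units, set $\hat\mu=0$. The forecast is

$$\widehat Y_{iT+1}=\frac{\hat\sigma}{\sqrt T}\,\hat\mu(\hat X_i)+\hat\rho Y_{iT}. \tag{2}$$

It does not depend on the selection rule.

## 5 Ratio Optimality under Selection

**Theorem 5.1.** *An allowance $a_N$ is attainable if and only if $a_N/a_N^*\to\infty$, where*

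$$a_N^*=\begin{cases}1&\text{on }\mathcal P(\kappa)\text{ with }\kappa<1/3,\\ \ln N&\text{on }\mathcal P(\kappa)\text{ with }\kappa>1/3,\\ C_N\sqrt{\ln N}&\text{on }\mathcal P[C_N].\end{cases}$$

*Necessity holds even for known $\theta$ and one selection rule announced in advance. If only the rule $D_i\equiv1$ is considered, the statement holds with $a_N^*=1$ on $\mathcal P(\kappa)$ for every $\kappa<1$.*

In particular, for any $\kappa$, one predictor attains the oracle's forecast risk up to a factor $1+o(1)$ on all groups whose expected size grows faster than $\ln N$. The next result covers smaller groups.

**Theorem 5.2.**

*(i) If $\kappa<1/3$, there are a predictor and constants $c,C>0$ such that $\mathcal R_N(D)\le CN^{-c}(1+\mathbb E\sum_iD_i)$ for all $P\in\mathcal P(\kappa)$ and all $D$.*

*(ii) Let $\kappa>1/3$, fix $\theta$, and let $D$ select the unit with the largest $\hat\lambda_i(\rho)$. The minimax regret over $\mathcal P(\kappa)$ is of exact order $\ln N$.*

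To see where $1/3$ comes from, suppose that nearly all units have $\xi_i=0$. The largest of their $X_i$ is close to $\ell$. A rare type at $\xi=\beta\ell$ with mass $N^{-(2\beta-\beta^2)}$ is equally likely to have produced this observation. The cross section reveals such a type if $\beta<1/2$, but not if $\beta>1/2$. The tail condition admits one with $\beta>1/2$ exactly when $\kappa>1/3$. The upper bounds show that no other feature of the prior creates an obstruction at a lower value of $\kappa$.

Now suppose that units are ranked by $Y_{iT}$. Define

$$r(\rho)=\frac{\sum_{j=0}^{T-1}\rho^j}{\big(T\sum_{j=0}^{T-1}\rho^{2j}\big)^{1/2}}\in(0,1),\qquad \bar r=\max_{\rho\in\mathcal K}r(\rho).$$

**Theorem 5.3.** *Let $D$ select the unit with the largest $Y_{iT}$. The minimax regret over $\mathcal P(\kappa)$ is $O(N^{-c})$ for some $c>0$ if $\kappa<1/\bar r^2$. It is bounded away from zero if $\kappa>1/\bar r^2$.*

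The last outcome is a noisy version of the sufficient statistic. Below the threshold, the unit it selects has polynomially many neighbors in terms of $X_i$, and these reveal its Tweedie correction. The threshold exceeds one however close $r$ is to one, whereas ranking on $X_i$ itself gives $1/3$. By symmetry, both theorems also apply to the lowest-ranked unit.

These thresholds lie in an empirically relevant range. The Gaussian estimates that LMS report for bank revenues with $T=5$ imply $\kappa\approx0$ through 2010 and $\kappa\approx0.6$, $1.5$, and $0.8$ in the next three years. In those years $1/r^2$ is about $1.1$ to $1.2$. This comparison only indicates magnitudes, since our lower bounds concern the worst case over a class.

## 6 Conclusion

Whether an estimated prior can undo selection bias as well as the true prior depends on the tails of the heterogeneity and on the ranking variable. We located the thresholds and found the exact allowance needed for ratio optimality. We have not treated the boundary cases $\kappa=1/3$ and $\kappa=1/\bar r^2$, unbounded initial conditions, or the finite-sample performance of the predictors.

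# Appendix: Proofs

Throughout, $N$ is large. The constants $c,C>0$ may change from line to line. They, the constants in $\lesssim$, and the $o(1)$ terms are uniform over the class under study. They depend on $\eta$ only where a subscript says so. The symbol $\|\cdot\|_2$ denotes the $L^2$ norm of a random variable.

## A.1 Three Lemmas

The first two lemmas concern the iid sample of Section 4. The prior $G$ is supported on $[-d,d]$ with $d\geq\ell$, and $\mathcal X=[-d-5\ell,d+5\ell]$. The lemmas are proved in Section A.4.

**Lemma A.1.** $\big\|\int n\,[(\hat\mu^{loc}-\mu)^2-34\eta V]_+\,dx\big\|_2\lesssim_\eta d\ell$.

**Lemma A.2.** *Let $G\in\mathcal G$ have mean $\bar\xi$, let $d=L\ell$, and let $\delta$ be small enough. With probability $1-O(N^{-20})$, we have $|\bar X-\bar\xi|\le\ell^2/\sqrt N$ and the following bounds.*

*(a) For any $\kappa$: $(\hat\mu^{pr}-\mu)^2\le N^{o(1)}/n$ on $\mathcal X$.*

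*(b) If $\kappa<1/3$: $(\hat\mu^{pr}-\mu)^2\lesssim(\bar X-\bar\xi)^2+N^{-c}(V+1/n)$ on $\mathcal X$.*

*(c) If $\kappa<1$: $\int_{\mathcal X}n(\hat\mu^{pr}-\mu)^2\lesssim N(\bar X-\bar\xi)^2+N^{-c}(1+\int nV)$.*

**Lemma A.3.** *Suppose that Assumption 2.1 holds and $|\lambda_i|\le N^{o(1)}$. Let*

$$\tau=\sqrt N\big\{(1+\mathbb E\lambda_i^2)^{1/2}|\hat\rho-\rho|+|\hat\sigma-\sigma|\big\}.$$

*Then $\mathbb P(\tau>t)\le Ce^{-ct^2}$ for $0\le t\le\ln N$.*

## A.2 Main Theorems: Upper Bounds

**Truncation.** The errors of (2) have fourth moments of size $N^{o(1)}$. Events of probability $O(N^{-8})$ therefore contribute $O(N^{-2})$ to the regret, and we discard them.

In $\mathcal P(\kappa)$, choose $L_0\geq1$ with $\mathbb P(|\xi_i|>L_0\ell)\le N^{-100}$, and condition the law of each unit on $|\xi_i|\le L_0\ell$. This changes the law of the panel by at most $N^{-99}$ in total variation. It changes posterior means and variances by $O(N^{-10})$ in $L^2$. The assumptions survive with larger constants; in particular, the exponent in Assumption 2.1(iii) is at most doubled. We may thus assume $|\xi_i|\le d/2$, where $d=2L_0\ell$ in $\mathcal P(\kappa)$ and $d=2C_N$ in $\mathcal P[C_N]$.

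The next two steps hold uniformly in $\eta\in[N^{-1/4},1/100]$.

**Step 1: the training sample.** Each cell has probability of order at least $\eta$. For small $\varepsilon_0$, it contains $N_0$ training units except with exponentially small probability. By Lemma A.3 we may also assume $\tau\le\ln N$.

Condition on $\hat\theta$ and on a cell, and let $G$ be the law of $\xi'=(\sigma/\hat\sigma)\xi$ in that cell. It is supported on $[-d,d]$. In the case of $\mathcal P(\kappa)$ it belongs to $\mathcal G$ for sample size $N_0$, with $L=4L_0$ and a fixed $M'$. In this section $f,\mu,V$ refer to this $G$, and $n=N_0f$.

Given $(\lambda_j,Y_{j0})$, the statistic $\hat X_j$ is $N(\xi'_j+b_j,1+v)$ with

$$|b_j|\lesssim|\hat\rho-\rho|(1+|\lambda_j|),\qquad |v|\lesssim\tau/\sqrt N .$$

Both are at most $N^{-1/2+o(1)}$. By joint convexity, the $\chi^2$ divergence of the law of $\hat X_j$ from $f$ is at most $C(\mathbb Eb_j^2+v^2)\le C\tau^2/N$. So the likelihood ratio of the training sample relative to an iid sample from $f$ has second moment at most $e^{C\varepsilon_0\tau^2}$.

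Take $\varepsilon_0$ small. The Cauchy–Schwarz inequality and Lemma A.3 then give, for any nonnegative function $\Psi$ of $\hat\theta$ and the training sample,

$$\mathbb E\big[\Psi\,\mathbb I\{\tau\le\ln N\}\big]\lesssim\sup_{\hat\theta:\,\tau\le\ln N}\|\Psi\|_2 . \tag{A.1}$$

The norm is computed under iid sampling from $f$. In particular, the exceptional event of Lemma A.2 can be discarded.

**Step 2: the unit to be forecast.** We may assume $\hat X_i\in\mathcal X$ and $\max_{t\le T}|U_{it}|\le\ln N$. On $\mathcal X$, the conditional density of $\hat X_i$ is within a factor two of $f$. Moreover,

$$\phi\big(\hat X_i-(\sigma/\hat\sigma)\xi\big)\big/\phi(X_i-\xi)=1+O(N^{-1/3})\quad\text{uniformly in }|\xi|\le d . \tag{A.2}$$

The prior given $Y_{i0}$ and the prior given the cell differ by a factor of at most $e^\eta$. Hence the true posterior of $\xi_i$ and the posterior based on $(G,\hat X_i)$ have a density ratio in $[e^{-3\eta},e^{3\eta}]$. Their variances are comparable, and by Cauchy–Schwarz their means differ by at most $C\eta$ posterior standard deviations. Therefore $V(\hat X_i)\asymp V_i$ and

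$$\big(\widehat Y_{iT+1}-\widehat Y^{opt}_{iT+1}\big)^2\lesssim(\hat\mu-\mu)^2(\hat X_i)+\eta^2V_i+(\hat\rho-\rho)^2Y_{iT}^2 . \tag{A.3}$$

The last term has expectation $O(1/N)$, by Lemma A.3 and the independence of the folds.

**Sufficiency in Theorem 5.1.** Fix $\eta$. Use $\hat\mu^{pr}$ if $\kappa<1/3$ and $\hat\mu^{loc}$ in the other two cases. Apply (A.1) to $\Psi=\int_{\mathcal X}n[(\hat\mu-\mu)^2-34\eta V]_+$. Lemmas A.1 and A.2(b) give $\|\Psi\|_2\lesssim_\eta a_N^*$, where for the latter we use $\|N_0(\bar X-\bar\xi)^2\|_2\lesssim1$. By (A.3),

$$\sum_i\mathbb E\Big[\big(\widehat Y_{iT+1}-\widehat Y^{opt}_{iT+1}\big)^2-C\eta V_i\Big]_+\lesssim_\eta a_N^* .$$

Thus $\mathcal R_N(D)\le C\eta B_N(D)+C_\eta a_N^*$ for every $D$. If $a_N/a_N^*\to\infty$, the claim follows by letting $\eta\to0$ sufficiently slowly.

For $D_i\equiv1$ and $\kappa<1$, use $\hat\mu^{pr}$ and Lemma A.2(c). Apply (A.1) to $N_0(\bar X-\bar\xi)^2$, and note from Step 2 that $\int fV\lesssim\mathbb E[V_i|\text{cell}]+N^{-10}$. This gives $\mathcal R_N\le C\eta B_N+C_\eta$ for large $N$. ∎

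**Proof of Theorem 5.2(i).** Use $\hat\mu^{pr}$ with $\eta=N^{-\alpha}$ and $\alpha\le1/4$. Posterior variances are $O(\ell^2)$, and $|Y_{iT}|\lesssim\ln N$ on the retained event. By Lemma A.2(b), the right side of (A.3) is at most

$$CN^{-c}\{1+1/n(\hat X_i)\}+C\ell^2N^{-2\alpha},$$

where $c$ does not depend on $\alpha$. Also,

$$\sum_i\mathbb E\big[\mathbb I\{\hat X_i\in\mathcal X\}/n(\hat X_i)\big]\lesssim\ell N/N_0\lesssim\ell N^\alpha .$$

It remains to choose $\alpha<c$. ∎

**Upper bound in Theorem 5.2(ii).** By Jensen's inequality, the forecast $\rho Y_{iT}$ has regret at most $\mathbb E\max_i\lambda_i^2\lesssim\ln N$. ∎

**Upper bound in Theorem 5.3.** Let $G_*$ be the marginal law of $\xi_i$ and put $n_*=NG_**\phi$. We claim that, for some $\gamma>0$, the selected unit satisfies $n_*(X_i)\ge N^\gamma$ with probability $1-O(N^{-c})$.

Given the claim, use $\hat\mu^{pr}$ with $\eta=N^{-\gamma/2}$. By (A.2) and Assumption 2.1(iii), the selected unit has $n(\hat X_i)\gtrsim N^{\gamma/2}$. Lemma A.2(a) and (A.3) make its squared error $O(N^{-c})$. When the claim fails, (A.3) is still $O(\ell^2)$. The result follows.

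To prove the claim, write $r=r(\rho)$ and

$$Q_i=\frac{Y_{iT}-\rho^TY_{i0}}{\sigma(\sum_{j<T}\rho^{2j})^{1/2}}=rX_i+\sqrt{1-r^2}\,Z_i .$$

Here $Z_i$ is standard normal and independent of $(\xi_i,X_i)$, so $Q_i|\xi_i\sim N(r\xi_i,1)$. The selected unit maximizes $Q_i$ up to $O(1)$.

Put $u=\sqrt\gamma\,\ell$ and $x^*=\sup\{x:n_*(x)\ge N^{-\gamma}\}$. The expected number of units with $X_i>x^*$ is $O(\ell N^{-\gamma})$. The expected number with $n_*(X_i)<N^\gamma$ and $Z_i>2u$ is $O(\ell N^{-3\gamma})$. With the required probability, every unit with $n_*(X_i)<N^\gamma$ therefore has $Q_i\le rx^*+2u$. It suffices to show that $\max_iQ_i\ge rx^*+3u$.

We use the following fact. If $NG_*[b,b+1]\ge e^{t^2/2}$ with $t\ge u$, then at least $N^{\gamma-o(1)}$ units are expected to have $Q_i\ge rb+t-u$. Hence such a unit exists except with probability $e^{-N^c}$.

Since $n_*(x^*)=N^{-\gamma}$, some $b$ satisfies $NG_*[b,b+1]\ge N^{-2\gamma}e^{a^2/2}$, where $a=|x^*-b|$. There are two cases.

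- If $(1-r)a\ge6u$, take $t=a-2u$. Then $\max_iQ_i\ge rb+a-3u\ge rx^*+3u$.
- Otherwise, the tail condition gives $b\le\sqrt{\kappa(1+3\gamma)}\,\ell$, so $rx^*\le(r\sqrt\kappa+C\sqrt\gamma)\ell$. Some unit interval within a bounded distance of zero has mass at least $c$, so $\max_iQ_i\ge\ell-2u$. Because $\bar r\sqrt\kappa<1$, this exceeds $rx^*+3u$ for small $\gamma$. ∎

## A.3 Main Theorems: Lower Bounds

Fix $\theta$ and let $Y_{i0}$ be uniform and independent of $\xi_i\sim G$. The data are then equivalent to $(X_i)$ together with independent variables whose law does not depend on $G$. Up to a constant factor, the loss is that of estimating $\mu(X_i)$.

Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. We use the inequalities

$$(y-y_0)^2+(y-y_1)^2\ge\tfrac12(y_0-y_1)^2,\qquad\int_E\min(p_0,p_1)\ge\tfrac12\Big(\int_E\sqrt{p_0p_1}\Big)^2 . \tag{A.4}$$

In particular, if $H^2\lesssim1/N$, the laws of samples of size at most $N$ have overlap bounded away from zero. Necessity in Theorem 5.1 follows once we find a rule $D$ and priors with $B_N(D)\lesssim a_N^*$ whose average regret is at least $ca_N^*$ for every predictor.

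**The order 1.** Take point masses at $0$ and $N^{-1/2}$, with $D_i\equiv1$. Then $B_N=0$ and $H^2\lesssim1/N$, and (A.4) gives an average regret of at least $c$.

**The orders $\ln N$ and $C_N\sqrt{\ln N}$.** For $\mathcal P(\kappa)$ with $\kappa>1/3$, put $J=1$ and choose $\beta\in(1/2,1)$ with $\beta/(2-\beta)<\kappa$. For $\mathcal P[C_N]$, put $J=\max\{1,\lfloor C_N/(10\ell)\rfloor\}$ and $\beta=3/4$. In both cases $J\ell^2\asymp a_N^*$.

Let $z>0$ solve $N\phi(z)=Jz$, so that $z\sim\ell$. Set $b=\beta z$, $p=e^{-bz+b^2/2}$, and $t_j=10\ell(j-1)$. For $\omega\in\{0,1\}^J$ define

$$G_\omega=\frac1J\sum_{j=1}^J\big\{(1-p\omega_j)\delta_{t_j}+p\omega_j\delta_{t_j+b}\big\}.$$

These priors belong to the class. In the sub-Gaussian case this is because $p\le e^{-b^2/(2\kappa)}$.

We have $p\phi(x-b)=\phi(x)e^{b(x-z)}$ and $\phi(x)\le\phi(z)e^{-z(x-z)}$. If $\omega$ and $\omega'$ differ in one coordinate, convexity of $H^2$ gives

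$$JH^2(f_\omega,f_{\omega'})\lesssim p^2+\int\phi(x)\min\{e^{b(x-z)},e^{2b(x-z)}\}\,dx\le p^2+\frac{\phi(z)}{z-b}+\frac{\phi(z)}{2b-z}\lesssim\frac JN .$$

The last two steps use $1/2<\beta<1$.

Let $A_j=t_j+[z,z+1/z]$ and $D_i=\mathbb I\{X_i\in\bigcup_jA_j\}$. On $A_j$, the other blocks contribute $O(N^{-60})$ to the density. Hence $n\asymp\ell$ and $V\lesssim\ell^2$ there, and $B_N(D)\lesssim J\ell^2$. Changing $\omega_j$ changes $\mu$ on $A_j$ by at least $b/3$.

For each $i$ and $x\in A_j$, condition on $X_i=x$ and apply (A.4) to the other $N-1$ units, pairing the priors that differ only in $\omega_j$. Integrating over $x$ and summing over $i$ and $j$ shows that the average regret is at least $cJ\ell^2$. This completes the proof of Theorem 5.1. ∎

**Lower bound in Theorem 5.2(ii).** Use the same priors with $J=1$. Given $X_i=x\in A_1$, unit $i$ is selected on the event $E$ that all other $X_j$ are below $z$. Both densities put mass $O(1/N)$ above $z$, so $\int_{-\infty}^z\sqrt{f_0f_1}\ge1-C/N$. By (A.4), the overlap on $E$ is bounded away from zero. The preceding argument again gives regret at least $c\ell^2$. ∎

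**Lower bound in Theorem 5.3.** Choose $\rho$ with $r(\rho)=\bar r$, and let $b=\beta\ell$ with $1/\bar r<\beta<\sqrt\kappa$. For $j=0,1$, the priors $G_j=(1-1/N)\delta_0+N^{-1}\delta_{b+j}$ belong to the class.

Under $G_0$, consider the event that exactly one unit has $\xi_i\ne0$, that its $X_i$ lies in $[b,b+1]$, and that it is selected. Its probability is bounded away from zero, because this unit has $Q_i=\bar r\beta\ell+O_p(1)$ while the others have $\max Q_j\le\ell+O_p(1)$. The law of the data under either prior dominates a constant multiple of the law restricted to this event. Since $\beta>1$, the oracle's posterior mean for the selected unit is $b+j+o(1)$ under $G_j$. Now apply (A.4). ∎

## A.4 Further Details

### Proof of Lemma A.1

**Step 1: preliminary bounds.** For fixed $x$, let $K(u)=\ln\mathbb E_xe^{(\xi-x)u}$. Then

$$n(x+u)e^{u^2/2}=n(x)e^{K(u)},\qquad K'(u)=\mu(x+u)-x,\qquad K(u)\ge Su .$$

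Jensen's inequality applied to $1/f(x)=\mathbb E_x[1/\phi(x-\xi)]$ gives $S^2\le2\ln(N/n)$.

The difference $\mu(x+u)-\mu(x)$ is the posterior covariance of $\xi$ and $e^{(\xi-x)u-K(u)}$. Cauchy–Schwarz yields the inequality of Chapman and Robbins (1951):

$$\{\mu(x+u)-\mu(x)\}^2\le V(x)\{e^{K(2u)-2K(u)}-1\}. \tag{A.5}$$

Let $g$ be nondecreasing and Lipschitz with $g(0)=0$. Integrating the identity $(g(n)S)'=g'(n)nS^2+g(n)(V-1)$ shows that $\int g'(n)nS^2\le\int g(n)$. The boundary terms vanish because $|g(n)S|\lesssim|n'|$. Take first $g(t)=\min(t,\ell)$, and then $g'(t)=\mathbb I\{t>\ell/20\}/\{t\ln^2(e+t/\ell)\}$. Since $\int\min(n,\ell)\lesssim d\ell$, we obtain

$$\int_{n\le\ell}n(1+S^2)\lesssim d\ell,\qquad\int_{n>\ell/20}\Big\{1+\frac{S^2}{\ln^2(e+n/\ell)}\Big\}\lesssim d . \tag{A.6}$$

Let $h_1(x)$ be the largest dyadic $h\le1$ with $h\{\mu(x+4h)-\mu(x-4h)\}\le\eta$. We claim that

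$$\int_{h_1<1}h_1^{-2}\,dx\lesssim d/\eta . \tag{A.7}$$

Write $\mu(Q)$ for the increment of $\mu$ over an interval $Q$. Call a dyadic interval of length at most one *heavy* if $|Q|\mu(Q)>\eta/9$. If $h_1(x)<1$, then $x$ is within $4|Q|$ of a heavy interval $Q$ of length $2h_1(x)$. The integral is therefore at most $36\sum_{Q\text{ heavy}}|Q|^{-1}$.

There are finitely many heavy intervals, because $\mu$ is monotone, bounded, and Lipschitz. The minimal ones are disjoint. A minimal $Q$ and its ancestors together contribute at most $2/|Q|\le18\mu(Q)/\eta$. The total increment of $\mu$ is at most $2d$, which proves (A.7).

By Minkowski's inequality, it suffices to integrate a bound on

$$\mathcal E(x)=n(x)\big\|[(\hat S-S)^2-34\eta V]_+\big\|_2 .$$

Put $w_k(h)=\mathbb EW_k(h)=n(x)\int_{kh}^{(k+1)h}e^{K}$. The summands of $W_k$ lie in $[0,e^8]$, so Bernstein's inequality applies with variance at most $e^8w_k$.

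**Step 2: points with $n\le\ell/20$.** Let $h_0$ be the largest dyadic number not exceeding $\min(h_1,1/|S|)$. Then $K\le1+\eta$ on $[-h_0,h_0]$, so $w_{-1}(h_0)+w_0(h_0)\le\ell h_0/2$. The probability that $x$ is populated is at most $C(\ell h_0)^{-4}$; this is trivial if $h_0<1/\ell$. Since $|\hat S|\le\ell$, we get $\mathcal E\lesssim n(S^2+h_1^{-2})$. By (A.6) and (A.7), this integrates to $O_\eta(d\ell)$.

**Step 3: points with $n>\ell/20$.** Here $|S(x)|\le\ell$. Step 1 then gives $n(x+u)\ge e^{-4\ell-8}$ and $|S(x+u)|\lesssim\ell$ for $|u|\le4$. Let $h_*$ be the largest dyadic $h\le h_1$ with $24h|S|\le\ln(e+n/\ell)$. Then

$$h_*\gtrsim_\eta1/\ell,\qquad h_*^{-2}\asymp h_1^{-2}+S^2/\ln^2(e+n/\ell).$$

By (A.6) and (A.7), the lemma follows if $\mathcal E\lesssim_\eta\ell h_*^{-2}$.

Because $w_{-1}+w_0\ge2nh$, the point is unpopulated with probability at most $C(\ell/n)^4$. This event contributes at most $C\ell^2S^2/n\lesssim\ell h_*^{-2}$ to $\mathcal E$.

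Next let $\Omega$ be the event that

$$|W_k(h)-w_k(h)|\le\eta\max\{w_k(h),\sqrt{nh}\}\quad\text{for all }k\text{ and all dyadic }h\in[h_*,1].$$

Then $\mathbb P(\Omega^c)\lesssim\sum_{h\ge h_*}e^{-c\eta^2\sqrt{nh}}\lesssim_\eta(nh_*)^{-4}$. So $\Omega^c$ contributes at most $C_\eta n\ell^2(nh_*)^{-2}\lesssim_\eta\ell h_*^{-2}$. The same bound covers all outcomes if $nh_*\le C_\eta$. We may therefore assume that $nh_*$ is large, that $\Omega$ holds, and that $x$ is populated.

Let $s_k=h^{-1}\ln(w_k/w_{k-1})$. By convexity of $K$, it lies between $K'((k-1)h)$ and $K'((k+1)h)$. Hence $\Delta(h)=h(s_3-s_{-3})$ satisfies

$$K(\pm2h)-2K(\pm h)\le\Delta(h)\le h\{\mu(x+4h)-\mu(x-4h)\}. \tag{A.8}$$

*The bandwidth $h_*$ is accepted.* For $|u|\le4h_*$ we have $|K(u)|\le4\eta+\frac16\ln(e+n/\ell)$. Thus $(nh_*)^{5/6}\lesssim_\eta w_k(h_*)\lesssim_\eta(nh_*)^{7/6}$, and the count condition holds on $\Omega$. By (A.8), $\Delta(h_*)\le\eta$, and its estimate is at most $6\eta$.

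*Every accepted $h\ge h_*$ has small bias.* Since $\max_kw_k\ge nh$, acceptance on $\Omega$ forces $W_k\ge0.99\sqrt{nh}$ and hence $w_k\ge0.98\sqrt{nh}$ for all $k$. All relative errors are then at most $1.03\eta$, so $\Delta(h)\le15\eta$. By (A.5) and (A.8), $(s_0(h)-S)^2\le17\eta V$.

Truncation to $[-\ell,\ell]$ can only reduce the error. Therefore

$$[(\hat S-S)^2-34\eta V]_+\lesssim\sum_{h\ge h_*}h^{-2}\sum_{k=-1,0}\{W_k(h)/w_k(h)-1\}^2 .$$

For these $h$ and $k$, the bound $K(u)\ge-\ell|u|$ gives $w_k\gtrsim_\eta n/\ell$. Thus $\|(W_k/w_k-1)^2\|_2\lesssim(1+w_k)/w_k^2\lesssim_\eta\ell/n$. Summing over dyadic $h$ gives a contribution of $O_\eta(\ell h_*^{-2})$. ∎

### Proof of Lemma A.2

Apply Bernstein's inequality to the $O(N^2)$ intervals whose endpoints are $j/N$-quantiles of $f$, and sandwich all other intervals between these. This shows that $G\in\mathcal C$ with the stated probability. The bound on $\bar X$ follows from sub-Gaussianity. The rest of the proof is deterministic.

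Let $w(x)=\sup_{\tilde G\in\mathcal C}|\tilde\mu(x)-\mu(x)|$. Since $\mu(x)\in I(x)$,

$$|\hat\mu^{pr}-\mu|\le\min\{|m-\mu|,w\}. \tag{A.9}$$

For $\tilde G\in\mathcal C$, put $\nu=N(\tilde G-G)$ and $q=\tilde n-n=\nu*\phi$. We have $n(\tilde\mu-\mu)=q'-\tilde Sq$. On $\mathcal X$, both $w$ and $|\tilde S|$ are $O(\ell)$. Hence

$$nw\lesssim\ell\sup_{\tilde G\in\mathcal C}(|q|+|q'|). \tag{A.10}$$

**Step 1: part (a).** On $[x,x+1/\ell]$ with $x\in\mathcal X$, the function $\bar n=n+\tilde n$ varies by a bounded factor. The primitive $F(y)=\int_x^yq$ satisfies $|F|\lesssim\ell^2\sqrt{\bar n}$ there, by the definition of $\mathcal C$. Also $|F^{(k)}|\le C_k\ell^k\bar n$.

For $j=1,2$ and $k\ge3$, Taylor's theorem and the equivalence of norms on polynomials give

$$|F^{(j)}(x)|\le C_kt^{-j}\sup_{[x,x+t]}\big(|F|+t^k|F^{(k)}|\big).$$

Take $t=N^{-1/k}/\ell$. Since $k$ is arbitrary, $|q|+|q'|\le N^{o(1)}\sqrt{\bar n}$. Using $\bar n\le2n+|q|$, we conclude that

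$$|q|+|q'|\le N^{o(1)}(1+\sqrt n)\quad\text{on }\mathcal X . \tag{A.11}$$

With (A.10) and $w\lesssim\ell$, this gives $nw^2\le N^{o(1)}$ and proves (a).

From now on $\kappa<1$. By symmetry we take $x\ge0$ in pointwise bounds. A constant $\gamma>0$ that does not depend on $\delta$ is chosen in Step 5 for (b) and in Step 6 for (c). We then take $\delta<\gamma/(8L)$, small enough for Step 3.

**Step 2: the shape of $n$.** At least half the mass of $G$ lies in a fixed interval. Hence $f(x)\ge N^{-o(1)}e^{-x^2/2}$ on $\mathcal X$, and $\mu(x)\ge\mu(0)\ge-C$. In particular,

$$n(x)<N^\gamma\quad\Longrightarrow\quad x\ge(1-\gamma)\ell . \tag{A.12}$$

For $b\ge0$ and any prior in $\mathcal G$, summing over unit intervals gives

$$\int_{\xi>b}\phi(x-\xi)\,dG\le N^{o(1)}\exp\Big\{-\tfrac12\min_{t\ge b}\big[(x-t)^2+t^2/\kappa\big]\Big\}. \tag{A.13}$$

Choose $\beta\in(2\kappa/(1+\kappa),1)$ and put $b=\beta x$. The minimum is then $x^2\{(1-\beta)^2+\beta^2/\kappa\}$, and the factor in braces exceeds one. For $x\geq\delta\ell$, the posterior probability of $\{\xi>\beta x\}$ is thus at most $N^{-c}$. It follows that

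$$\mu(x)\le\beta x+1\quad\text{for }x\ge\delta\ell,\ x\in\mathcal X . \tag{A.14}$$

**Step 3: the center, $x\le2\delta\ell$.** Choose $a$ with $\kappa/2<a^2<1/2$, and let $\delta$ satisfy $2\delta<a$ and $(a+2\delta)^2<1/2$. Define $\psi(\xi)=f(x)/\phi(x-[\xi])$, where $[\xi]$ is $\xi$ truncated to $[-a\ell,a\ell]$. On that interval, $\psi$ is the density of the prior with respect to the posterior. Outside it, $\psi$ is smaller than this density. Hence

$$|\bar\xi-\mu|\le|\mathbb E_x(\xi-\mu)\psi(\xi)|+2d\,G(|\xi|>a\ell)\le\operatorname{Lip}(\psi)\,V+N^{-1/2-c}.$$

Here $\operatorname{Lip}(\psi)\le N^{(a+2\delta)^2+o(1)}f$. By Step 1, $w\le N^{o(1)}/\sqrt{Nf}$, so

$$\min\{\operatorname{Lip}(\psi)V,w\}^2\le\operatorname{Lip}(\psi)\,Vw\le N^{-c}V .$$

Together with (A.9), this gives the bound in (b) at $x$.

**Step 4: the flank, $x>2\delta\ell$ and $n(x)\ge N^\gamma$.** For any $x>2\delta\ell$ in $\mathcal X$, put $x'=x-\delta\ell$. Integrating the bound on $S$ from (A.14) gives $n(x')\ge N^cn(x)$. By Step 1,

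$$\{m(x)-\mu(x')\}^2\le w(x')^2\le N^{-c}/n(x). \tag{A.15}$$

The derivative $V'$ is the third central posterior moment, so $|V'|\le2dV$. Consequently $0\le\mu(x)-\mu(x')\le\ell N^{4L\delta}V(x)$. If $n(x)\ge N^\gamma$, then

$$\min\{\mu(x)-\mu(x'),w(x)\}^2\le N^{4L\delta-\gamma/2+o(1)}V(x)\le N^{-c}V(x).$$

The bound in (b) again follows from (A.9).

**Step 5: the edge, $n(x)<N^\gamma$, when $\kappa<1/3$.** There are too few observations near $x$, so we extrapolate from the interior.

Because $(1+1/\kappa)/4>1$, (A.13) provides $\varepsilon,c_1>0$ with the following property. With $b=(1/2-2\varepsilon)\ell$, every prior in $\mathcal G$ and every $x\ge(1-\varepsilon)\ell$ in $\mathcal X$ satisfy

$$N\int_{\xi>b}\phi(x-\xi)\,dG\le N^{-c_1}. \tag{A.16}$$

Fix such an $x$ and put $\zeta=e^{(b-\xi)/\ell}$. Let $k=\lfloor\delta_1\ell^2\rfloor$, where $0<\delta_1\le\varepsilon/2$ and $2\varepsilon\delta_1<c_1/2$. For an integer $0\le j\le k$ and $s=j/\ell$,

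$$\int\zeta^j\phi(x-\xi)\,d\nu=q(x-s)\,e^{(b-x)s+s^2/2}.$$

Since $\mu\ge-C$ on $[0,x]$, we have $n(x-s)\le n(x)e^{(x+C)s}$. Also $b-x/2\le-3\varepsilon\ell/2$. By (A.11), the last display is at most $N^{o(1)}(1+\sqrt{n(x)})e^{-\varepsilon j}$ in absolute value. Cauchy's estimates then give, for every polynomial $P$ of degree at most $k$,

$$\Big|\int P(\zeta)\phi(x-\xi)\,d\nu\Big|\le N^{o(1)}\big(1+\sqrt{n(x)}\big)\max_{|\zeta|\le e^{-\varepsilon}}|P(\zeta)| . \tag{A.17}$$

We use the Bernstein–Walsh theorem (Ransford, 1995, Theorem 6.3.1). It states that a function holomorphic near a compact subset of $\mathbb C$ with connected complement can be approximated uniformly on that set by polynomials of degree $k$, with error at most $C\vartheta^k$ for some $\vartheta<1$.

Apply it to the union of the disc $\{|\zeta|\le e^{-\varepsilon}\}$ and the segment $[1,e^{L+1}]$. The function is zero near the disc and $(\ln\zeta)^p$ near the segment, for $p\in\{0,1\}$. Let $P$ be the resulting polynomial. By Cauchy's estimates, $|P|\le N^{o(1)}e^{\varepsilon k}\le N^{c_1/2}$ on $[0,1]$.

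Now write $(\ln\zeta)^p=P+\{(\ln\zeta)^p-P\}$. Use (A.17) for the first term. For the second, use the approximation bound on $\{\xi\le b\}$ and (A.16) on $\{\xi>b\}$. Since $\vartheta^k\le N^{-c}$, we obtain

$$\Big|\int(\ln\zeta)^p\phi(x-\xi)\,d\nu\Big|\le N^{-c}(1+n+\tilde n),\qquad p=0,1 .$$

We have $\xi-x=b-x-\ell\ln\zeta$, and $\tilde n\le N^{o(1)}(1+n)$ by (A.11). Hence $|q|+|q'|\le N^{-c_0}(1+n)$, where $c_0>0$ depends on neither $\gamma$ nor $\delta$.

Choose $\gamma<\min(\varepsilon,c_0/2)$. By (A.12), this bound applies whenever $n(x)<N^\gamma$. Then (A.10) and $w\lesssim\ell$ give $nw^2\le N^{-c}$. This completes the proof of (b).

**Step 6: the edge when $\kappa<1$.** Choose $\gamma\le1/10$ with $\sqrt\kappa<1-2\gamma$. Put $B=\int nV$, and pick $x_0\in[0,1]$ with $n(x_0)V(x_0)\le B$. By monotonicity, $|\mu(x)-\mu(x')|\le|\mu(x)-\mu(x_0)|$. In view of Steps 3 and 4, (A.12), and (A.15), it remains to bound

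$$\int_{|x|\ge(1-\gamma)\ell}n\{\mu-\mu(x_0)\}^2\le N\int\{\xi-\mu(x_0)\}^2\,\chi(\xi)\,dG,$$

where $\chi(\xi)=\mathbb P\{|X|\ge(1-\gamma)\ell\mid\xi\}$. We split the range of $\xi$ into three parts.

- If $|\xi|\le\ell/4$, then $\chi(\xi)\le N^{-c}\phi(x_0-\xi)$. This part contributes at most $N^{-c}n(x_0)V(x_0)\le N^{-c}B$.
- If $\ell/4<|\xi|\le(1-2\gamma)\ell$, then $\chi(\xi)\le N^{-c}$. By (A.14) and monotonicity, $\mu(X)$ misses such a $\xi$ by at least one with probability at least $1/2$. Thus $NG(|\xi|>\ell/4)\le2B$, and this part contributes at most $N^{-c}B$.
- The remaining part contributes at most $N^{-c}$, by the tail condition.

This proves (c). ∎

### Proof of Lemma A.3

Let $m_{st}$ and $u$ be the population versions of $\hat m_{st}$ and $\hat u$. We have $\Delta Y_{i1}=\lambda_i+(\rho-1)Y_{i0}+U_{i1}$, so $m_{11}\asymp1+\mathbb E\lambda_i^2$. Direct calculation gives

$$m_{12}=\rho m_{11}-\sigma^2,\qquad m_{22}=\rho^2m_{11}+2(1-\rho)\sigma^2 .$$

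It follows that $2(1-\rho)u_1+u_2=-(1-\rho)^2m_{11}$, and hence $|u|\gtrsim m_{11}$. With probability $1-O(e^{-\ln^2N})$, all $\hat m_{st}$ are within $o(1)$ of $m_{st}$. On that event,

$$|\hat\rho-\rho|\lesssim|\hat v-\rho\hat u|/m_{11}.$$

The vector $\hat v-\rho\hat u$ is the sample mean of

$$\big(\Delta Y_{i1}\Delta U_{i3},\ \ \Delta Y_{i2}\Delta U_{i3}-\Delta Y_{i1}\Delta U_{i2}\big)'.$$

These terms have mean zero, variance $O(m_{11})$, and Bernstein scale $N^{o(1)}$. Bernstein's inequality gives the asserted tail bound for $\sqrt{Nm_{11}}\,|\hat\rho-\rho|$.

Finally, let $\tilde\sigma^2$ be half the sample mean of $(\Delta U_{i2})^2$. The triangle inequality gives

$$|\hat\sigma-\sigma|\le|\tilde\sigma-\sigma|+|\hat\rho-\rho|\,\hat m_{11}^{1/2},$$

and $\sqrt N(\tilde\sigma-\sigma)$ has sub-Gaussian tails. ∎
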